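# When does Bernstein smoothing improve the conditional copula estimator?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein smoothing lowers the variance of the linear approximation to the empirical conditional copula, but the known error bound for that approximation is too large to detect the gain. We compare the mean squared errors of the estimators themselves. We use a Lipschitz kernel and work at an interior point where the model is smooth and the copula density is positive.

Let the bandwidth $h$ be proportional to $n^{-1/5}$. If the leading Bernstein bias is nonzero, the best order $m\ge (nh)^{1/4}$ is proportional to $(nh)^{1/2}$, $(nh)^{2/3}$ or $nh$, according as the product of two bias coefficients is negative, zero or positive. In the last case the customary exponent $2/3$ is worse than not smoothing. An order between $(nh)^{1/4}$ and $(nh)^{2-\epsilon}$ eventually helps in every model of this smoothness if and only if $m/(nh)\to\infty$. In particular $m=n$ does so, although this can fail for the uniform kernel. Without a covariate, the method shows that the empirical beta copula improves on the empirical copula by an explicit multiple of $n^{-3/2}$.

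**Keywords**

Bernstein estimation, Conditional copula, Empirical beta copula, Mean squared error, Second order asymptotics.

## 1 Introduction

Let $(Y_{1i},Y_{2i},X_i)$, $i=1,\dots,n$, be independent copies of $(Y_1,Y_2,X)$, where $X$ is a real covariate. Given $X=x$, the pair $(Y_1,Y_2)$ has continuous margins $F_{1x},F_{2x}$ and copula $C_x$. For a kernel $K$ and a bandwidth $h=h_n$, put
$$K_i=K\Big(\frac{X_i-x}{h}\Big),\qquad w_i=\frac{K_i}{\sum_l K_l},\qquad H_{xh}(y_1,y_2)=\sum_{i=1}^n w_iI(Y_{1i}\le y_1,Y_{2i}\le y_2).$$
If all $K_i$ vanish, we take $w_i=0$. With $F_{1xh},F_{2xh}$ the margins of $H_{xh}$, the estimator of Gijbels et al (2011) and Veraverbeke et al (2011) is
$$C_{xh}(u)=H_{xh}\big(F_{1xh}^{-1}(u_1),F_{2xh}^{-1}(u_2)\big),\qquad u=(u_1,u_2).$$
Veraverbeke (2024) studied its Bernstein polynomial of order $m$,
$$C_{xm}(u)=\sum_{k=0}^m\sum_{\ell=0}^m C_{xh}\Big(\frac km,\frac \ell m\Big)P_{m,k}(u_1)P_{m,\ell}(u_2),\qquad P_{m,k}(y)=\binom mk y^k(1-y)^{m-k}.$$
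We ask for which $m$ this second smoothing is an improvement. In other words, we want the sign and the minimum of
$$D_m=E\{C_{xm}(u)-C_x(u)\}^2-E\{C_{xh}(u)-C_x(u)\}^2 .$$

Write $N=nh$. Veraverbeke (2024) proves asymptotic normality when $N/m^2$ converges, and observes in his Remark 2 a variance gain of order $N^{-1}m^{-1/2}$. That gain is computed for the linear term of a representation whose remainder is $O(N^{-3/4})$, up to logarithms. The resulting bound on the product of the linear term and the remainder is $N^{-5/4}$, which is at least of the order of the gain throughout his range of $m$. So the representation does not determine the second order behavior of $D_m$.

Under local smoothness conditions and for a Lipschitz kernel, we show that
$$D_m\approx\frac{b^2}{m^2}+\frac{2b\tilde b h^2}{m}-\frac{\kappa V}{N\sqrt m}$$
for orders from $N^{1/4}$ to nearly $N^2$. Here $b/m$ and $\tilde bh^2$ are the biases of the two smoothing steps, and $\kappa V>0$. The length of the range matters. For $h$ proportional to $n^{-1/5}$, the best order can be a multiple of $N$, and the orders that help in every model are larger still.

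Bernstein copulas go back to Sancetta and Satchell (2004). The variance gain and the rule $m\propto n^{2/3}$ were obtained by Leblanc (2012) for distribution functions, and by Janssen et al (2012) from the linear term of the copula estimator. Segers et al (2017) introduced the empirical beta copula, which is the case $m=n$ without a covariate, and found by simulation that it outperforms the empirical copula. Kojadinovic (2022) gives almost sure representations for such estimators, with remainder bounds no smaller than $n^{-3/4}$. Two smoothing biases also interact in estimators of conditional distribution functions; see Hansen (2004) and Li and Racine (2008). Those estimators are weighted averages, so the difficulty caused by estimated quantiles does not arise for them.

## 2 Overview

Section 3 reduces $D_m$ to the local fluctuation of $C_{xh}$ and to its first two moments. Section 4 gives the expansion and its consequences for the choice of $m$. The main technical step, proved in Section 5, is that these moments vary smoothly with the argument on a scale much longer than $N^{-1/2}$. This makes it unnecessary to compute their higher order terms. Section 6 treats equal weights.

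We fix $x$ and $u\in(0,1)^2$ and write $C=C_x$. Superscripts, as in $C^{(1)}$ and $C^{(1,2)}$, denote derivatives in the copula arguments, and dots denote derivatives in the covariate. Let $U_{ji}=F_{jx}(Y_{ji})$. Given $X_i=z$, let $U_{ji}$ have distribution function $G_{jz}$. Then $U_i=(U_{1i},U_{2i})$ has distribution function
$$G_z(s)=C_z\big(G_{1z}(s_1),G_{2z}(s_2)\big),\qquad G_x=C.$$

**Conditions**

(K) $K$ is a compactly supported probability density with mean zero, and is Lipschitz on $\mathbb R$.

(H) $nh^5=O(1)$, and $nh\ge n^c$ for some $c>0$ and all large $n$.

(F) Near $x$, $X$ has a positive, twice continuously differentiable density $f_X$.

(S) $C_z(s)$, $G_{1z}(s_1)$ and $G_{2z}(s_2)$ are five times continuously differentiable in $(z,s)$ near $(x,u)$.

(D) $C^{(1,2)}(u)>0$.

**Remark 1**

Condition (S) asks for more derivatives than the first order theory does, but only near one interior point. The normal, Student, Clayton and Gumbel families are therefore allowed wherever their density is positive.

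Define
$$\xi_i(s)=I(U_i\le s)-C(s)-\sum_{j=1}^2C^{(j)}(s)\{I(U_{ji}\le s_j)-s_j\},$$
$$\alpha(z,s)=E(\xi_i(s)\mid X_i=z)=G_z(s)-C(s)-\sum_{j=1}^2C^{(j)}(s)\{G_{jz}(s_j)-s_j\}.$$
With $v_j=C^{(j)}(u)\{1-C^{(j)}(u)\}$ and $\mu_2=\int y^2K(y)dy$, our constants are
$$b=\frac12\sum_ju_j(1-u_j)C^{(j,j)}(u),\qquad \tilde b=\mu_2\Big\{\frac12\ddot\alpha(x,u)+\dot\alpha(x,u)\frac{f_X'(x)}{f_X(x)}\Big\},$$
$$V=\sum_jv_j\Big(\frac{u_j(1-u_j)}{\pi}\Big)^{1/2},\qquad \kappa=\frac{\|K\|_2^2}{f_X(x)}.$$
Condition (D) implies $0<C^{(j)}(u)<1$, so $V>0$. When $C_z$ does not depend on $z$, the chain rule gives
$$\tilde b=\frac{\mu_2}2\sum_{j,l}C^{(j,l)}(u)\,\dot G_{jx}(u_j)\,\dot G_{lx}(u_l).\tag{1}$$
This is the bias due to moving margins found by Veraverbeke et al (2011).

We write $\tilde O$ for a bound that holds up to a power of $\log n$, $|\cdot|$ for the maximum norm, and $\partial^k$ for any partial derivative of order $k$ in $s$. Put
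$$a=(\log n/N)^{1/2}.$$
By (H), $h^2=O(N^{-1/2})=O(a)$. An event is *negligible* if its probability is $O(n^{-4})$.

Choose $\delta_0>0$ such that, for $z$ near $x$ and $|s-u|\le3\delta_0$, the derivatives in (S) are bounded and $G_z^{(1,2)}$, $G'_{1z}$, $G'_{2z}$ are bounded away from zero. Let $\mathcal Q=\{s:|s-u|\le2\delta_0\}$. All bounds below are uniform in $s\in\mathcal Q$ and in $m\ge N^{1/4}$.

## 3 Asymptotic representation and moments

Let $mS_1,mS_2$ be binomial with parameters $(m,u_1)$ and $(m,u_2)$, independent of each other and of the data. We write $E_*$ and $\mathrm{Var}_*$ for integration over $S=(S_1,S_2)$, so that $C_{xm}(u)=E_*C_{xh}(S)$. The event $|S-u|>\delta_0$ has probability at most $4e^{-2m\delta_0^2}$. This is smaller than every power of $1/n$ and of $1/m$, and we discard this event when convenient.

Put
$$T=C_{xh}-C,\qquad M_q(s)=E\,T(s)^q,\qquad B_m=E_*C(S)-C(u).$$
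A fourth order Taylor expansion gives $B_m=b/m+O(m^{-2})$. Since $(E_*T(S))^2=E_*T(S)^2-\mathrm{Var}_*T(S)$, we have exactly
$$D_m=B_m^2+2B_mE_*M_1(S)+\{E_*M_2(S)-M_2(u)\}-E\,\mathrm{Var}_*T(S).\tag{2}$$

For a function $g$ of one observation, let $\hat Pg=\sum w_ig(X_i,U_i)$ and $\bar Pg=E[K_1g(X_1,U_1)]/EK_1$. Denote the distribution functions of $U_i$ and $U_{ji}$ under these measures by $\hat G,\hat G_j$ and $\bar G,\bar G_j$. Since $K$ has mean zero, the functions $\bar G(s)-C(s)$ and $\bar G_j(s_j)-s_j$ are $O(h^2)$ for $|s-u|\le3\delta_0$, together with their derivatives up to order three.

Take a fixed number of uniformly bounded functions $\psi$, which may depend on $n$ and $s$. Consider all $g=\psi\,I(U_i\in J_1\times J_2)$, where $J_j$ is an interval whose finite endpoints are within $3\delta_0$ of $u_j$. Outside a negligible event,
$$\sum_iK_i=nEK_1+O(Na),\qquad (\hat P-\bar P)g=O\big(a(\bar Pg^2)^{1/2}+a^2\big)\ \text{ for all such }g.\tag{3}$$
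Indeed, $\sum K_ig(X_i,U_i)$ has variance $O(N\bar Pg^2)$. Bernstein's inequality and a union bound give (3) for endpoints on a grid of mesh $1/n$. Each grid strip then has mass $O(a^2)$ under both measures, which gives the general case.

Let $Q_j=\hat G_j^{-1}$. Almost surely, the positively weighted $U_{ji}$ have no ties within $3\delta_0$ of $u_j$. Hence (3) gives $\max w_i=O(1/N)$ and, for all $t\in\mathcal Q$,
$$Q_j(t_j)=t_j+O(a),\qquad \hat G_j(Q_j(t_j))=t_j+O(1/N),\qquad C_{xh}(t)=\hat G(Q_1(t_1),Q_2(t_2)).\tag{4}$$

Now fix a base point $s\in\mathcal Q$ and define
$$p_{1i}=P(U_{2i}\le s_2\mid X_i,U_{1i}),\qquad \varepsilon_{1i}=I(U_{2i}\le s_2)-p_{1i},$$
and symmetrically $p_{2i}$, $\varepsilon_{2i}$. Locally $p_{1i}=G^{(1)}_{X_i}(U_{1i},s_2)/G'_{1X_i}(U_{1i})$. So, when $K_i>0$,
$$p_{ji}=C^{(j)}(s)+O(h+|U_{ji}-s_j|).\tag{5}$$
Let $\mathcal F_j$ be generated by $(X_i,U_{ji})$, $i\le n$. The weights and $Q_j$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the observations are independent and the $\varepsilon_{ji}$ are centered. This is the conditioning used for concomitants by Bhattacharya (1974). Put
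$$L(s)=\sum_iw_i\xi_i(s),\qquad A_j(t_j)=\sum_iw_i\{I(U_{ji}\le Q_j(t_j))-I(U_{ji}\le s_j)\}\varepsilon_{ji}.$$
The three lemmas of this section assume (K), (H), (F), (S) and (D).

**Lemma 1**

For each $s\in\mathcal Q$, outside a negligible event and uniformly in $t\in\mathcal Q$,
$$T(t)=L(s)+A_1(t_1)+A_2(t_2)+O(a^2+a|t-s|).$$
On the same event, $L(s)=O(a)$ and $A_j(s_j)=O(a^{3/2})$.

**Proof**

Let $\eta=a+|t-s|$, $y_j=Q_j(t_j)$ and $d_{ji}=I(U_{ji}\le y_j)-I(U_{ji}\le s_j)$. Then $|y-s|=O(\eta)$ and
$$I(U_i\le y)=I(U_i\le s)+\sum_jd_{ji}\varepsilon_{ji}+\sum_jC^{(j)}(s)d_{ji}+\Big[d_{1i}d_{2i}+\sum_jd_{ji}\{p_{ji}-C^{(j)}(s)\}\Big].$$
Apply $\hat P-\bar P$, treating $y$ as fixed, as the uniformity in (3) allows. By (5), each term in square brackets has second moment $O(\eta^2+\eta(h+\eta)^2)=O(\eta^2)$ under $\bar P$. These terms therefore contribute $O(a\eta)$. The terms $d_{ji}\varepsilon_{ji}$ have $\bar P$-mean zero.

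Write $e=\hat G-C$ and $e_j(y_j)=\hat G_j(y_j)-y_j$. Replacing the increments of $\bar G$ and $\bar G_j$ by those of $C$ and the identity costs $O(h^2\eta)$. Thus
$$e(y)=e(s)+\sum_jA_j(t_j)+\sum_jC^{(j)}(s)\{e_j(y_j)-e_j(s_j)\}+O(a\eta).$$
By (4),
$$T(t)=e(y)+\sum_jC^{(j)}(s)(y_j-t_j)+O(a\eta),\qquad e_j(y_j)=t_j-y_j+O(1/N).$$
Since $L(s)=e(s)-\sum_jC^{(j)}(s)e_j(s_j)$, the representation follows. The last two bounds follow from (3) and (4). ∎

**Lemma 2**

(i) Let $M_q^0(s)=EL(s)^q$. For $q=1,2$ and $k\le3$,
$$M_q=M_q^0+O(a^{q+1}),\qquad \partial^kM_q^0=O(a^q)\qquad\text{on }\mathcal Q.$$
Also $M_1(u)=\tilde bh^2+\tilde O(N^{-3/4})$.

(ii) We have
$$E\,\mathrm{Var}_*T(S)=\frac{\kappa V}{N\sqrt m}(1+o(1))+\tilde O(N^{-2}).$$

**Proof**

The variables $T$, $L$ and $A_j$ are bounded, so negligible events contribute $O(n^{-4})$ to their moments.

(i) Take $t=s$ in Lemma 1. Conditioning on $\mathcal F_j$ gives $EA_j(s_j)=0$ and
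$$E[L(s)A_j(s_j)]=E\sum_iw_i^2d_{ji}\,E(\xi_i(s)\varepsilon_{ji}\mid\mathcal F_j)=O(a/N).$$
This proves the first assertion. Conditioning on the covariates gives
$$M_1^0(s)=E\hat P\alpha(\cdot,s),\qquad M_2^0(s)=E\Big[(\hat P\alpha(\cdot,s))^2+\sum_iw_i^2\,\mathrm{Var}(\xi_i(s)\mid X_i)\Big].$$
The conditional variance has bounded derivatives up to order three. Since $\partial^k\alpha(x,s)=0$, we have $\bar P\partial^k\alpha=O(h^2)$, and (3) gives $(\hat P-\bar P)\partial^k\alpha=O(ah+a^2)$. This proves the derivative bounds. Finally $\bar P\alpha(\cdot,u)=\tilde bh^2+O(h^3)$ and $h=O(N^{-1/4})$, which gives the expansion of $M_1(u)$.

(ii) Take the base point $s=u$ and the seminorm $\|Y\|=(E\,\mathrm{Var}_*Y)^{1/2}$. Lemma 1 and the independence of $S_1,S_2$ give
$$\|T(S)\|=\big(\|A_1(S_1)\|^2+\|A_2(S_2)\|^2\big)^{1/2}+O(a^2+am^{-1/2}).\tag{6}$$
Let $S_j'$ be an independent copy of $S_j$, and let $J$ be the half-open interval between $Q_j(S_j)$ and $Q_j(S_j')$. Conditioning on $\mathcal F_j$,
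$$\|A_j(S_j)\|^2=\tfrac12E_*E\{A_j(S_j)-A_j(S_j')\}^2=\tfrac12E_*E\sum_iw_i^2p_{ji}(1-p_{ji})I(U_{ji}\in J).$$
Put $\psi=K_ip_{ji}(1-p_{ji})-\|K\|_2^2v_j$ and $I_J=I(U_{ji}\in J)$. The last sum equals
$$\frac{\|K\|_2^2v_j\hat PI_J+\hat P(\psi I_J)}{\sum_iK_i}.$$
Here $\sum K_i=Nf_X(x)(1+o(1))$ and $\hat PI_J=|S_j-S_j'|+O(1/N)$.

Let $\delta=|S_j-u_j|+|S_j'-u_j|$. By (3), the length of $J$ is $O(\hat PI_J+a^2)=O(\delta+a^2)$. By (3) and (5),
$$\hat P(\psi I_J)=O\big((\delta+a^2)(h+a+\delta)+a\sqrt\delta+a^2\big).$$
Since $a\sqrt\delta\le\delta/\log n+a^2\log n$, the $E_*$-mean of this bound is $o(m^{-1/2})+\tilde O(1/N)$. The central limit theorem and uniform integrability give
$$\tfrac12E_*|S_j-S_j'|\sim\Big(\frac{u_j(1-u_j)}{\pi m}\Big)^{1/2}.$$
So $\sum_j\|A_j(S_j)\|^2$ has the asserted expansion. Square (6) and use $2|yz|\le y^2/\log n+z^2\log n$ to finish. ∎

Part (i) bounds the term in braces in (2) only by $\tilde O(N^{-3/2})$. That is insufficient once $m$ is of order $N$. The following lemma removes the obstacle.

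**Lemma 3**

For $q=1,2$ there is a three times continuously differentiable function $\tilde M_q$ on $\mathcal Q$ with
$$M_q=\tilde M_q+O(n^{-4}),\qquad \partial^k\tilde M_q=\tilde O(N^{-q/2+k/4})\quad(k\le3).$$

## 4 Mean squared error and choice of the order

**Theorem 1**

Assume (K), (H), (F), (S), (D). As $n\to\infty$, uniformly in $m\ge N^{1/4}$,
$$\mathrm{Var}\,C_{xm}(u)-\mathrm{Var}\,C_{xh}(u)=-\frac{\kappa V}{N\sqrt m}(1+o(1))+\tilde O(N^{-2}),\tag{7}$$
$$D_m=\frac{b^2}{m^2}+\frac{2b\tilde bh^2}{m}-\frac{\kappa V}{N\sqrt m}+o\Big(\frac1{m^2}+\frac1{N\sqrt m}\Big)+\tilde O(N^{-2}).\tag{8}$$

**Proof**

Let $F=N^{q/2}(\tilde M_q-M_q^0)$. Lemmas 2 and 3 give $F=\tilde O(N^{-1/2})$ and $\partial^3F=\tilde O(N^{3/4})$ on $\mathcal Q$. We interpolate as in the Landau–Kolmogorov inequality. Central differences with step $\eta$ show that, for $k=1,2$ and $|s-u|\le3\delta_0/2$,
$$\partial^kF=\tilde O(\eta^{-k}N^{-1/2}+\eta^{3-k}N^{3/4}).$$
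With $\eta=N^{-5/12}$ this becomes
$$\partial F=\tilde O(N^{-1/12}),\qquad \partial^2F=\tilde O(N^{1/3}).\tag{9}$$
Since $E_*S=u$, we obtain
$$E_*F(S)-F(u)=\tilde O\big(\min(N^{-1/2},N^{1/3}/m)\big)=\tilde O(N^{-1/12}m^{-1/2}).$$
Also $E_*M_q^0(S)-M_q^0(u)=O(a^q/m)$, and $m\ge N^{1/4}$. Therefore
$$E_*M_q(S)-M_q(u)=\tilde O(N^{-q/2-1/12}m^{-1/2})+O(n^{-4}).\tag{10}$$

The left side of (7) equals
$$\{E_*M_2(S)-M_2(u)\}-\{(E_*M_1(S))^2-M_1(u)^2\}-E\,\mathrm{Var}_*T(S).$$
As $M_1=O(a)$, (7) follows from (10) and Lemma 2(ii).

Next, (10) and Lemma 2(i) give $E_*M_1(S)=\tilde bh^2+o(N^{-2/3})$. Insert this in (2), and note that $N^{-2/3}m^{-1}\le m^{-2}+N^{-1}m^{-1/2}$ for every $m$. This proves (8). ∎

Formula (7) shows that the gain described in Remark 2 of Veraverbeke (2024), with the factor $\kappa$ included, holds for the estimator itself. Whether it reduces the mean squared error depends on the middle term of (8).

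**Theorem 2**

Assume the conditions of Theorem 1 and $b\ne0$. For large $n$, $D_m$ attains its minimum over $m\ge N^{1/4}$. In each of the following cases, every minimizer is asymptotic to $m_0$ and the minimum is asymptotic to $-g$.

| | Case | $m_0$ | $g$ |
|---|---|---|---|
| (i) | $b\tilde b<0$ and $nh^4\to\infty$ | $-b/(\tilde bh^2)$ | $\tilde b^2h^4$ |
| (ii) | $\tilde b=0$ or $nh^4\to0$ | $\{4b^2N/(\kappa V)\}^{2/3}$ | $3b^2/m_0^2$ |
| (iii) | $b\tilde b>0$ and $nh^4\to\infty$ | $\{4b\tilde bh^2N/(\kappa V)\}^2$ | $\kappa^2V^2/(8b\tilde bh^2N^2)$ |

In case (iii), for large $n$, $D_m>0$ whenever $N^{1/4}\le m\le m_0/5$. This range eventually contains any order proportional to $N^{1/2}$ or $N^{2/3}$.

**Proof**

In each case $m_0/N^{1/4}\to\infty$, and the last remainder in (8) is $o(g)$. Put $y=m/m_0$. Substitution in (8) gives, uniformly in $m\ge N^{1/4}$,
$$\frac{D_m}{g}=\begin{cases}y^{-2}-2y^{-1}+o(1+y^{-2})&\text{in case (i)},\\[2pt] \tfrac13(y^{-2}-4y^{-1/2})+o(1+y^{-2})&\text{in case (ii)},\\[2pt] y^{-1}-2y^{-1/2}+o(1+y^{-1})+r_{nm}y^{-2}&\text{in case (iii)}.\end{cases}$$
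The main term of (8) absorbed in the error has coefficient $O((nh^4)^{-1})$ in case (i) and $O(|\tilde b|(nh^4)^{2/3})$ in case (ii). In case (iii), $0\le r_{nm}=O((nh^4)^{-2})$.

Each limiting function has its unique minimum $-1$ at $y=1$, tends to $0$ at infinity, and dominates its $o$-term near $y=0$. This proves the assertions about the minimum. Finally, in case (iii), $y^{-1}-2y^{-1/2}\ge(1-2/\sqrt5)y^{-1}$ for $y\le1/5$, and $m_0/N^{2/3}\to\infty$. ∎

**Remark 2**

All three cases occur in normal linear regression. Let $X$ be standard normal and $Y_j=\beta_jX+\mathcal E_j$, where $(\mathcal E_1,\mathcal E_2)$ is independent of $X$ and standard bivariate normal with correlation $\rho\in(0,1)$. With $\Phi$ the standard normal distribution function,
$$\dot G_{jx}(u_j)=-\beta_j\Phi'(\Phi^{-1}(u_j)).$$
The normal copula has $C^{(j,j)}<0$, so $b<0$ at every $u$. If $\beta_2=0$, then (1) shows that $b\tilde b$ is a positive multiple of $\beta_1^2$, again at every $u$. At $u=(\frac12,\frac12)$,
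$$b=-\frac{\rho}{4\sqrt{1-\rho^2}},\qquad \tilde b=\frac{\mu_2\{2\beta_1\beta_2-\rho(\beta_1^2+\beta_2^2)\}}{4\pi\sqrt{1-\rho^2}}.$$
So, when $nh^4\to\infty$, equal nonzero slopes give case (i) there, zero slopes give case (ii), and a single nonzero slope gives case (iii).

The order $m_0$ depends on unknown quantities. The next result identifies the orders that help without any such knowledge.

**Theorem 3**

Assume (K), and let $nh^5$ have a finite positive limit. Let $m=m_n$ satisfy $N^{1/4}\le m\le N^{2-\epsilon}$ for some $\epsilon>0$. The following are equivalent.

(a) In every model satisfying (F), (S) and (D), $D_m<0$ for all large $n$.

(b) $m/N\to\infty$.

Under (b), $D_m\sim-\kappa V/(N\sqrt m)$. In particular this holds for $m=n$.

**Proof**

The upper bound on $m$ makes the last remainder in (8) $o(N^{-1}m^{-1/2})$. Since $h^2$ is of exact order $N^{-1/2}$, (b) implies the same for the first two terms. This gives (a) and the stated asymptotics. The choice $m=n$ is of order $N^{5/4}$.

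If (b) fails, $m/N$ is bounded along a subsequence. Take the model of Remark 2 with $\beta_2=0$. The constants $b$, $\kappa$, $V$ do not depend on $\beta_1$. For a sufficiently large fixed $\beta_1$, we have $b\tilde bh^2/m\ge\kappa V/(N\sqrt m)$ along the subsequence. By (8), $D_m$ is eventually positive there. ∎

## 5 Proof of Lemma 3

We express $T(s)$, by a formula that does not involve $s$, in terms of four sums and the observations in a thin cross centered at $s$. We then differentiate the law of these quantities.

*Step 1: the formula.* Let $\tau=N^{-1/2}\log n$, so that $a=o(\tau)$, and write $[y]=\max(-\tau,\min(y,\tau))$. Observation $i$ is *in the cross* if $K_i>0$ and $|U_{ji}-s_j|<\tau$ for at least one $j$. In that case give it the mark
$$\omega_i=(X_i,[U_{1i}-s_1],[U_{2i}-s_2]).$$
Otherwise set $\omega_i=\dagger$, a dummy symbol. Let $\omega=(\omega_1,\dots,\omega_n)$ and let $\nu$ be the number of observations in the cross. This number is binomial with mean $O(N\tau)$, so the event $\nu>\nu_0:=N\tau\log n$ is negligible. Define
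$$Z=(Z_0,Z_1,Z_2,Z_3)=\sum_iK_i\zeta_i,$$
$$\zeta_i=\big(1,\ I(U_{1i}\le s_1)-s_1,\ I(U_{2i}\le s_2)-s_2,\ I(U_i\le s)-C(s)\big).$$

Work outside the negligible event of Lemma 1, so that $|Q_j(s_j)-s_j|<\tau$. If $|U_{ji}-s_j|\ge\tau$, then $U_{ji}\le Q_j(s_j)$ is equivalent to $U_{ji}\le s_j$. Otherwise we use its equivalence to $\hat G_j(U_{ji}-)<s_j$, that is, to
$$Z_j<\sum_lK_l\{I(U_{jl}\le s_j)-I(U_{jl}<U_{ji})\}.$$
Only observations in the cross contribute to this threshold, and for $K_i>0$ it is a function of $\omega$ alone. Consequently
$$T(s)=\frac{Z_3+\Gamma(Z_1,Z_2,\omega)}{Z_0}.$$
Here $\Gamma$ is the sum over the cross of $K_i\{I(U_{1i}\le Q_1(s_1),U_{2i}\le Q_2(s_2))-I(U_i\le s)\}$, written in terms of the thresholds. As a function of $(z_1,z_2,\omega)$ it does not depend on $s$. It is $O(\nu)$, and it changes with $z_j$ only at the thresholds, of which there are at most $n$ for each $j$.

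Let $\mathcal B$ be the cube in $\mathbb R^4$ with center $(nEK_1,0,0,0)$ and half-side $N\tau$. Its volume is $\tilde O(N^2)$. Put
$$\Psi(z,\omega)=\Big[\frac{z_3+\Gamma(z_1,z_2,\omega)}{z_0}\Big]\quad\text{if }z\in\mathcal B\text{ and }\nu\le\nu_0,$$
and $\Psi=0$ otherwise. Then $|\Psi|\le\tau$. Outside a negligible event, $T(s)=O(a)$ and $Z$ lies within $O(Na)$ of the center of $\mathcal B$, so that $T(s)=\Psi(Z,\omega)$.

Let $\Xi$ be an independent standard normal vector, and define
$$Z^*=Z+n^{-6}\Xi,\qquad \tilde M_q(s)=E\,\Psi(Z^*,\omega)^q.$$

*Step 2: the law of the marks.* On $[-\tau,\tau]$ take Lebesgue measure plus unit masses at the endpoints. Let $\varrho$ be the product of the law of $X$ with two copies of this measure, restricted to the marks of the cross. Its mass is $O(N\tau/n)$. Extend it by a unit mass at $\dagger$.

The density $g_s$ of $\omega_i$ with respect to $\varrho$, at $(z,y_1,y_2)$ with $|y_1|<\tau$, is
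$$G_z^{(1,2)}(s+y),\qquad G_z^{(1)}(s+y),\qquad G_{1z}'(s_1+y_1)-G_z^{(1)}(s+y)$$
for $|y_2|<\tau$, $y_2=-\tau$ and $y_2=\tau$, respectively. The remaining cases are symmetric. By (S) and (D), these functions are bounded away from zero and have bounded derivatives in $s$ up to order three. Also $g_s(\dagger)=1-\theta_s$, where $\theta_s$ and its derivatives are $O(N\tau/n)$.

For $1\le k\le3$, the variable $(\partial^kg_s/g_s)(\omega_i)$ therefore has mean zero and variance $O(N\tau/n)$. Let $\Pi_s(\omega)=\prod_ig_s(\omega_i)$. The ratio $\partial^k\Pi_s/\Pi_s$ consists of a bounded number of sums, each over $r\le k$ distinct indices, of products of $r$ such variables. Products with different index sets are orthogonal. Each sum thus has second moment $O((N\tau)^r)$, and
$$\int|\partial^k\Pi_s|\,d\varrho^{\otimes n}=O((N\tau)^{k/2})=\tilde O(N^{k/4}).\tag{11}$$

*Step 3: the law of the sums.* We use Fourier inversion under Cramér's condition, as in the classical local limit theory (Bhattacharya and Rao (1976)). Given $\omega$, the characteristic function of $Z^*$ is
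$$\chi_s(\lambda)=\exp\Big(-\tfrac12n^{-12}\lambda\cdot\lambda+\mathrm i\lambda\cdot\sum_{\omega_i\ne\dagger}K_i\zeta_i\Big)\varphi_s(\lambda)^{n-\nu},$$
where $\varphi_s$ is the characteristic function of $K_1\zeta_1$ given $\omega_1=\dagger$. For a fixed mark in the cross, $\zeta_i$ depends on $s$ only through the smooth vector $(0,s_1,s_2,C(s))$.

The cross leaves four corner regions. In region $r$, $\zeta_i$ has a constant value $\zeta_s^r$. The conditional probability $\pi_s^r(z)$ of the region is smooth in $s$ and bounded away from zero. We have
$$\varphi_s(\lambda)=1+\frac1{1-\theta_s}\sum_{r=1}^4E\big[(e^{\mathrm iK_1\lambda\cdot\zeta_s^r}-1)\pi_s^r(X_1)\big].$$
Split $e^{\mathrm iy}-1$ into $\mathrm iy$ and a remainder. The linear part is
$$\mathrm i\lambda\cdot\frac{E(K_1\zeta_1)-E(K_1\zeta_1;\ \omega_1\ne\dagger)}{1-\theta_s}.$$
Now
$$E(K_1\zeta_1)=EK_1\,\big(1,\ \bar G_1(s_1)-s_1,\ \bar G_2(s_2)-s_2,\ \bar G(s)-C(s)\big),$$
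whose derivatives in $s$ are $O(Nh^2/n)$. The derivatives of the other expectation and of $\theta_s$ are $O(N\tau/n)$. The derivatives of the remainder are $O(|\lambda|^2+|\lambda|^3)$ on the event $K_1>0$, which has probability $O(N/n)$, and vanish elsewhere. Hence, for $1\le k\le3$,
$$n|\partial^k\varphi_s(\lambda)|=O\big(N(\tau|\lambda|+|\lambda|^2+|\lambda|^3)\big)=\tilde O\big((1+\sqrt N|\lambda|)^3\big).\tag{12}$$

Let $\phi$ be the characteristic function of $K(W)$, with $W$ uniform on $\{K>0\}$. Since $K$ is Lipschitz and not constant, $K'\ne0$ on a subset of $\{K>0\}$ of positive measure. By the area formula, the image under $K$ of Lebesgue measure on that subset is absolutely continuous. The law of $K(W)$ thus has an absolutely continuous component, and so $1-|\phi(y)|\ge c\min(1,y^2)$. Here and below $c$ is a positive constant that may change.

The law of $K_1\zeta_1$ given $\omega_1=\dagger$ dominates $cN/n$ times the sum of the four laws of $K(W)\zeta_s^r$. The vectors $\zeta_s^r$ are bounded and have determinant $\pm1$, so $\max_r|\lambda\cdot\zeta_s^r|\ge c|\lambda|$. It follows that
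$$|\varphi_s(\lambda)|\le1-c\,\frac Nn\min(1,|\lambda|^2).\tag{13}$$

For $\nu\le\nu_0=\tilde O(\sqrt N)$ and $k\le3$, (12) and (13) give
$$|\partial^k\chi_s(\lambda)|\le\tilde O(1)\,(1+\sqrt N|\lambda|)^9\exp\{-cN\min(1,|\lambda|^2)-\tfrac12n^{-12}|\lambda|^2\}.$$
The integral of the right side over $|\lambda|\le1$ is $\tilde O(N^{-2})$. Over $|\lambda|>1$ it is at most $e^{-cN}$ times a power of $n$. So $Z^*$ has a conditional density $f_s(z\mid\omega)$ satisfying
$$\sup_z|\partial^kf_s(z\mid\omega)|=\tilde O(N^{-2})\qquad(k\le3,\ \nu\le\nu_0).\tag{14}$$

*Step 4: conclusion.* We have
$$\tilde M_q(s)=\int\!\!\int_{\mathcal B}\Psi(z,\omega)^qf_s(z\mid\omega)\Pi_s(\omega)\,dz\,d\varrho^{\otimes n}(\omega).$$
Neither $\Psi$, $\mathcal B$ nor $\varrho$ depends on $s$. Differentiating under the integral and using (11), (14) and $|\Psi|\le\tau$ gives the asserted derivative bounds.

Outside a negligible event, $|Z^*-Z|\le n^{-5}$ and both vectors lie in $\mathcal B$. Then $\Psi(Z^*,\omega)-\Psi(Z,\omega)=O(n^{-5})$, unless $Z_1^*$ or $Z_2^*$ is within $n^{-5}$ of a threshold. By (14), this exception has probability
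$$\tilde O\big(n\cdot n^{-5}(N\tau)^3N^{-2}\big)=O(n^{-4}).$$
Thus $M_q=\tilde M_q+O(n^{-4})$. ∎

## 6 Equal weights

With equal weights (13) fails, and the estimator is constant on the cells of a lattice. This is harmless without a covariate. With a covariate, the rounding error is multiplied by the kernel bias and can outweigh the gain.

**Theorem 4**

(i) Suppose there is no covariate, the margins are continuous and $w_i=1/n$. Let the copula $C$ be five times continuously differentiable near $u$, with $C^{(1,2)}(u)>0$. Then (8) holds uniformly in $m\ge n^{1/4}$, with $N=n$, $\kappa=1$ and $\tilde b=0$. In particular, the empirical beta copula $C_n^\beta$ and the empirical copula $C_n$ satisfy
$$E\{C_n^\beta(u)-C(u)\}^2=E\{C_n(u)-C(u)\}^2-Vn^{-3/2}+o(n^{-3/2}).$$

(ii) In the conditional model assume (F), (S), (D), and let $nh^5$ have a finite positive limit. Take $K=\frac12I_{[-1,1]}$, $u=(\frac12,\frac12)$ and $m=n$. If $\tilde b>0$, then
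$$D_n\sim\frac{\tilde bh^2\{C^{(1)}(u)+C^{(2)}(u)\}}{4Nf_X(x)}>0.$$

**Proof**

(i) Lemmas 1 and 2 hold with the same proofs, on setting $K_i=1$, $N=n$, $h=0$ and replacing $\|K\|_2^2$ and $f_X(x)$ by $1$. In particular $M_1=\tilde O(1/n)$. Step 1 of Section 5 and the bounds (11) and (12) also remain valid. We change only the added noise and the inversion.

Drop the constant coordinate $Z_0=n$. For $s\in\mathcal Q\cap n^{-1}\mathbb Z^2$, the variables $Z_1,Z_2$ are integers. Take
$$Z^*=(Z_1,Z_2,Z_3+\Xi\log n),$$
with $\Xi$ a standard normal scalar. Outside a negligible event, $\Psi(Z^*,\omega)=T(s)+\Xi\log n/n$. Hence $E\Psi(Z^*,\omega)^q=M_q(s)+\tilde O(n^{-2})$.

The conditional density of $Z^*$ on $\mathbb Z^2\times\mathbb R$ is the inverse Fourier integral of its characteristic function $\chi_s$ over $[-\pi,\pi]^2\times\mathbb R$. We use the real part of this integral to define $f_s$, and hence $\tilde M_q(s)$ as in Step 4, for every $s\in\mathcal Q$.

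The differences of the four vectors $\zeta_s^r$ generate $\mathbb Z^3$, so $|\varphi_s(\lambda)|\le1-c|\lambda|^2$ on $[-\pi,\pi]^3$. On $|\lambda_3|>\pi$, the factor $\exp(-\frac12\lambda_3^2\log^2n)$ makes the integral of $|\partial^k\chi_s|$ smaller than every power of $1/n$. Therefore (14) holds with $\tilde O(n^{-3/2})$. The cube $\mathcal B$ now has measure $\tilde O(n^{3/2})$, so $\tilde M_q$ satisfies the derivative bounds of Lemma 3.

We have $\tilde M_q-M_q^0=\tilde O(n^{-(q+1)/2})$ on the lattice, and the first derivative bounds extend this to $\mathcal Q$. Hence (9) holds, and (10) holds for $\tilde M_q$. By (9), $\partial\tilde M_q=\tilde O(n^{-q/2})$ near $u$. Writing $s_j^+=\lceil ns_j\rceil/n$, we conclude that
$$E_*M_q(S^+)-M_q(u^+)=\tilde O(n^{-q/2-1/12}m^{-1/2}+n^{-q/2-1}).\tag{15}$$

Since $C_n(s)=C_n(s^+)$, the difference $T(s)-T(s^+)$ is deterministic and $O(1/n)$. Together with $M_1=\tilde O(1/n)$, this gives $M_2(s)=M_2(s^+)+\tilde O(n^{-2})$ near $u$. Now (8) follows from (2), (15) and Lemma 2(ii). For $m=n$ the Bernstein estimator is $C_n^\beta$, by Lemma 2.6 of Segers et al (2017).

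(ii) Let $R$ be the number of observations with $|X_i-x|\le h$. Outside a negligible event, $R=2Nf_X(x)(1+O(a))$. Given $R$, we are in the setting of (i), with sample size $R$ and a copula $\bar C$ that equals $\bar G(\bar G_1^{-1},\bar G_2^{-1})$ near $u$. The bounds in (i) depend only on local bounds for the derivatives and a local lower bound for the density, so they hold uniformly for $\bar C$. Taylor expansion gives $\bar C(u)-C(u)=\tilde bh^2+O(h^3)$.

By (i), the difference of the two mean squared errors about $\bar C(u)$ is $O(N^{-1}n^{-1/2})=o(h^2/N)$. Therefore
$$D_n=2\{\bar C(u)-C(u)\}\,E\{C_{xm}(u)-C_{xh}(u)\}+o(h^2/N).$$
With rounding now to multiples of $1/R$, (15) for $q=1$ gives
$$E\{C_{xm}(u)-C_{xh}(u)\mid R\}=E_*\bar C(S^+)-\bar C(u^+)+o(1/R)=\sum_jC^{(j)}(u)(E_*S_j^+-u_j^+)+o(1/R).$$

For $k\ne0$, the $k$th Fourier coefficient of $RS_j$ modulo one has modulus $|\cos(\pi kR/n)|^n$. This tends to zero, because $R/n\to0$ and $R^2/n\to\infty$. So $RS_j$ is asymptotically uniform modulo one, and $E_*S_j^+=\frac12+(1+o(1))/(2R)$.

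On the other hand, $u_j^+$ equals $\frac12$ for even $R$ and $\frac12+1/(2R)$ for odd $R$. Each parity has probability tending to $\frac12$. Hence
$$E\{C_{xm}(u)-C_{xh}(u)\}\sim\frac{C^{(1)}(u)+C^{(2)}(u)}{8Nf_X(x)},$$
and the result follows. ∎

The model of Remark 2 with equal nonzero slopes satisfies the assumptions of (ii). So Theorem 3 does not extend to all bounded kernels.

## References

[1] Bhattacharya, P.K. (1974). Convergence of sample paths of normalized sums of induced order statistics. Annals of Statistics, **2**, 1034-1039.

[2] Bhattacharya, R.N. and Rao, R.R. (1976). Normal approximation and asymptotic expansions. Wiley, New York.

[3] Gijbels, I., Veraverbeke, N. and Omelka, M. (2011). Conditional copulas, association measures and their applications. Computational Statistics and Data Analysis, **55**, 1919-1932.

[4] Hansen, B.E. (2004). Nonparametric estimation of smooth conditional distributions. Manuscript, University of Wisconsin.

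[5] Janssen, P., Swanepoel, J. and Veraverbeke, N. (2012). Large sample behavior of the Bernstein copula estimator. J. Statist. Planning and Inference, **142**, 1189-1197.

[6] Kojadinovic, I. (2022). On Stute's representation for a class of smooth, possibly data-adaptive empirical copula processes. arXiv:2204.11240.

[7] Leblanc, A. (2012). On estimating distribution functions using Bernstein polynomials. Annals of the Institute of Statistical Mathematics, **64**, 919-943.

[8] Li, Q. and Racine, J.S. (2008). Nonparametric estimation of conditional CDF and quantile functions with mixed categorical and continuous data. J. Business and Economic Statistics, **26**, 423-434.

[9] Sancetta, A. and Satchell, S. (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. Econometric Theory, **20**, 535-562.

[10] Segers, J., Sibuya, M. and Tsukahara, H. (2017). The empirical beta copula. J. Multivariate Analysis, **155**, 35-51.

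[11] Veraverbeke, N., Omelka, M. and Gijbels, I. (2011). Estimation of a conditional copula and association measures. Scandinavian J. of Statistics, **38**, 766-780.

[12] Veraverbeke, N. (2024). Bernstein estimator for conditional copulas. Statistical Papers. DOI 10.1007/s00362-024-01573-x.
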